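# On the Certified Robustness of Adversarial Training with First-Order Stationary Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training uses attacks that reach, at best, stationary points of a nonconcave loss. Wang et al. (2019) measured their quality by the First-Order Stationary Condition (FOSC) and observed that FOSC late in training predicts robustness. We prove a form of this observation that holds against all attacks and needs no concavity.

We consider networks of any width and depth with a fully connected first layer, a smooth first activation and norm-bounded upper layers. Inputs in $\mathbb R^d$ have bounded entries and are sums of an $\ell_1$-bounded part, a low-amplitude part and a subgaussian part. Labels are arbitrary. After $\tilde O(d^2)$ small steps of online SGD with weight decay, the global $\ell_\infty$-Lipschitz constant of the loss is $O(\log d+\sqrt{d\,\bar c})$ in expectation. Here $\bar c$ is an average of the FOSC values of recent iterations, and the norm bounds, data scales, attack radius and weight decay are held fixed. For $\bar c=O(1/d)$, every confident correct prediction is therefore certified at radius $\Omega(1/\log d)$ with probability $0.99$, whereas clean training can give radius $O(1/\sqrt d)$.

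For a ReLU first layer of width $m$, the term $\log d$ becomes $\sqrt m$. Examples with frozen upper layers show that neither $\sqrt m$ nor $\sqrt{d\,\bar c}$ can be improved.

## 1. Introduction

Adversarial training (Madry et al., 2018) defends a deep neural network (DNN) by approximately solving

$$
\min_\theta\ \mathbb E_{(x^0,y)}\ \max_{\|x-x^0\|_\infty\le\epsilon} f(\theta,x,y), \tag{1}
$$

where $x^0\in\mathbb R^d$ is a normal example, $y$ is its label and $f$ is the loss. The *inner maximization* is nonconcave and is handled by a local method such as Projected Gradient Descent (PGD). The *outer minimization* sees only the points that this method finds. It is hoped that the network will also resist the perturbations that were never found.

Wang et al. (2019) introduced FOSC to quantify how well the inner problem is solved. Their experiments indicate that small FOSC in the later stages leads to robustness and is unnecessary in the early stages. Their theorem, however, assumes that the loss is strongly concave on each $\epsilon$-ball, so that every stationary attack is globally optimal. Its conclusion is stationarity of the parameters, not robustness.

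Without concavity, FOSC gives no certificate for a fixed network. Take the loss $(\langle w,x\rangle-1)_+$ with $w\in\{\pm d^{-1/2}\}^d$. The point $x=0$ has FOSC zero, yet a perturbation of size $2/\sqrt d$ raises the loss by one.

We show that FOSC does give a certificate for the network that *training produces*. Our contributions are the following.

- We bound the global $\ell_\infty$-Lipschitz constant after training by $O(\log d+\sqrt{d\,\bar c})$ in expectation, independently of the width (Theorem 1). The bound needs a fully connected first layer with a smooth activation, norm-bounded upper layers, weight decay, small steps, and bounded inputs satisfying a subgaussian-type condition. Early FOSC values are discounted exponentially in $\bar c$.
- Under the same conditions, an explicit gradient attack with $d^2$ steps gives the bound $O(\log d)$, even if the upper layers are nonsmooth (Corollary 1). The trained network's inner problem can then be solved globally, to any fixed accuracy, in quasi-polynomial time (Corollary 2).
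- For a nonsmooth first activation such as ReLU, the bound is $O(\sqrt m+\sqrt{d\,\bar c})$, where $m$ is the first-layer width (Theorem 2). Both terms are attained by examples with frozen upper layers (Theorem 3).

These results convert clean margins into certified radii. They do not assert that training finds an accurate classifier.

## 2. Related Work

### 2.1 Adversarial Attack

Simon-Gabriel et al. (2019) proved that first-order $\ell_\infty$ vulnerability grows like $\sqrt d$ at initialization. They found experimentally that sufficiently strong PGD training damps this growth. Theorem 1 proves such an effect in our setting, for the global Lipschitz constant.

FOSC is the Frank–Wolfe gap of the inner problem, which Chen et al. (2020) also use as a convergence criterion for attacks. Our attack for nonsmooth networks rests on the regret bound of Zinkevich (2003). Its averaged form of stationarity is an expected variational inequality in the sense of Zhang et al. (2025).

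### 2.2 Adversarial Defense

Sinha et al. (2018) and Wang et al. (2019) need a strongly concave inner problem. Gao et al. (2019) treat overparametrized deep networks with any attack, but bound the loss under that same attack. Allen-Zhu and Li (2020) obtain true robustness from a weak attack for two-layer networks on sparse coding data. Li and Li (2024) analyze feature learning in two-layer networks on patch data. Certified defenses such as those of Wong and Kolter (2018) and Cohen et al. (2019) change the objective or the predictor.

The closest mechanism is the sparsifying effect of $\ell_\infty$ attacks. In linear regression, robustness corresponds to a lasso penalty (Xu et al., 2008). Chalasani et al. (2020) proved that an expected SGD step shrinks weak features in single-layer models, where the optimal attack is explicit. They identified general DNNs as the main open case. Lunk et al. (2026) explain sparse input gradients for two-layer ReLU networks. We control the whole trajectory of a deep network when the attack is only stationary.

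We borrow two further ideas. The relation between input gradients and first-layer gradients was used to study implicit regularization by Ma and Ying (2021) and Dherin et al. (2022). The Gaussian width of a set of gradients was used as a complexity measure by Eldan (2018).

## 3. Evaluation of the Trained Network

### 3.1 Quantitative Certificate: Column Norms

Write the loss as

$$
f(\theta,x,y)=\Psi\big(V\phi(Wx+b),\,y\big).
$$

Here $W\in\mathbb R^{m\times d}$ is the first layer, $\phi$ is its activation and $V$ is the second weight matrix. The function $\Psi$ contains all remaining layers and the classification loss. Throughout, $d\ge2$, the norm $\|\cdot\|$ is Euclidean, $W_i$ is column $i$ of $W$, and $\|W\|_{2,1}=\sum_{i=1}^d\|W_i\|$.

Suppose that $\phi$ and $\Psi(\cdot,y)$ are $1$-Lipschitz and $\|V\|_F\le\Gamma$. Then for all $x,x',y$,

$$
|f(\theta,x,y)-f(\theta,x',y)|\le\Lambda(\theta)\,\|x-x'\|_\infty,
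\qquad \Lambda(\theta):=\Gamma\|W\|_{2,1}. \tag{2}
$$

On any test distribution, the worst-case loss at radius $r$ thus exceeds the clean loss by at most $r\Lambda$. A cross-entropy below $\log2$ implies a correct prediction. An example with cross-entropy at most $\log 2-\gamma$ is therefore certified at every radius below $\gamma/\Lambda$.

A Euclidean bound on the weights gives only $\Lambda\le\Gamma\sqrt d\,\|W\|_F$. Our task is to remove the factor $\sqrt d$.

### 3.2 FOSC View of the Weight Update

Let $q$ be the gradient of $\Psi$ returned by backpropagation, and put $G=\phi'(Wx+b)\odot V^\top q$. Backpropagation computes

$$
g:=\nabla_xf=W^\top G,\qquad \nabla_Wf=Gx^\top.
$$

These formulas also hold at kinks, for whichever derivatives the implementation selects. For an adversarial example $x=x^0+\delta$, the FOSC of Wang et al. is

$$
c(x)=\epsilon\|g\|_1-\langle\delta,g\rangle=\sum_{i=1}^d\big(\epsilon|g_i|-\delta_ig_i\big).
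$$

Every summand is nonnegative, and it appears in the radial part of the update of column $i$:

$$
-\langle W_i,\nabla_{W_i}f\rangle=-x_i^0g_i-\epsilon|g_i|+\big(\epsilon|g_i|-\delta_ig_i\big). \tag{3}
$$

The first term is the push from the data. The second shrinks the column. The third, which is the coordinate's share of FOSC, is the amount of shrinkage lost. In (3), a poor stationary point has the same form of shrinkage as a global maximizer. The main work is to show that this shrinkage cancels almost all of the push from the data, however $G$ depends on the example.

## 4. Robustness of Dynamic Adversarial Training

### 4.1 The Training Procedure

Fix a weight decay $\lambda>0$ and a step size $0<\eta\le1/(2\lambda)$. Iteration $t=0,\dots,T-1$ consists of four steps.

1. Draw a fresh mini-batch $\mathcal B$ of any size. The full population is also allowed.
2. Replace each $x^0$ by a point $x$ with $\|x-x^0\|_\infty\le\epsilon$, using any attack, possibly randomized.
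3. Set $W^{t+1}=(1-\eta\lambda)W^t-\frac{\eta}{|\mathcal B|}\sum_{\mathcal B}Gx^\top$.
4. Update all other parameters by any rule that does not use future batches.

Let $c_t$ be the expected FOSC of an adversarial example at iteration $t$. Define the *late-stage FOSC*

$$
\bar c_T=(1-\rho)\sum_{t=0}^{T-1}\rho^{\,T-1-t}c_t,\qquad \rho=1-\eta\lambda/2 .
$$

For a nonsmooth network, a single point with small FOSC need not exist. We therefore also analyze the following attack.

**Random-iterate PGD.** Start from any $\delta^1\in[-\epsilon,\epsilon]^d$. With $g^k$ the input gradient at $x^0+\delta^k$, iterate

$$
\delta_i^{k+1}=\operatorname{clip}_{[-\epsilon,\epsilon]}\big(\delta_i^k+\alpha_ig_i^k\big),
\qquad \alpha_i=\frac{2\epsilon}{\Gamma\|W_i\|\sqrt K}.
$$

Coordinates with $W_i=0$ stay fixed. Return one of the first $K$ iterates uniformly at random.

### 4.2 Robustness Analysis

We use three assumptions.

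**Assumption 1.** At every iteration, $\|V\|_F\le\Gamma$, and $\phi$ and $\Psi(\cdot,y)$ are $1$-Lipschitz. Backpropagation uses derivatives with $|\phi'|\le1$ and $\|q\|\le1$.

After rescaling, $\Gamma$ is the Frobenius norm of the second layer times a Euclidean Lipschitz bound for what follows it. Such a bound can be enforced by projecting the upper layers. No constraint is placed on $W$.

**Assumption 2.** The input can be written as $x^0=s+a+\xi$, where $\|s\|_1\le B$, $\|a\|_\infty\le\epsilon/2$, and, for some $\sigma>0$,

$$
\mathbb E\,F(\xi)\le\mathbb E\,F(\sigma\zeta),\qquad \zeta\sim N(0,I_d), \tag{4}
$$

for every even convex function $F$.

The three parts and the label may depend on one another arbitrarily. For instance, $a$ may be a dense imperceptible pattern that determines $y$.

Condition (4) holds with $\sigma=C\tau$, for a universal constant $C$, whenever $\Pr(|\langle v,\xi\rangle|>t)\le2e^{-t^2/2\tau^2}$ for all unit $v$ and all $t\ge0$. Indeed, van Handel (2025, Theorem 1.1) proves (4) for centered vectors with these tails and all convex $F$. Multiplying $\xi$ by an independent random sign reduces to that case.

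Let $P$ satisfy $\Pr(\|x^0\|_\infty>P-\epsilon)\le1/d$. For inputs in $[-1,1]^d$, we can take $P=1+\epsilon$. In general, a Chernoff bound using (4) allows $P=B+2\epsilon+\sigma\sqrt{2\log(2d^2)}$. Also put

$$
R^2=\mathbb E\big(\|x^0\|+\epsilon\sqrt d\big)^2\le\big(B+(\sigma+2\epsilon)\sqrt d\big)^2.
$$

**Assumption 3.** The derivative $\phi'$ is $L$-Lipschitz for some $L>0$.

This covers softplus, tanh, and rescaled GELU or SiLU. It concerns only the first activation. Later layers may use ReLU or max-pooling.

**Theorem 1.** *Suppose Assumptions 1, 2 and 3 hold, and let $\nu=\sigma^2\sqrt{\log d}/\epsilon$. For every attack, every initialization and every $T$,*

$$
\mathbb E\|W^T\|_{2,1}\le\rho^T\|W^0\|_{2,1}+M+4\sqrt{\frac{d\,(\bar c_T+\eta\Gamma^2R^2)}{\lambda}}, \tag{5}
$$

*where*

$$
M=\frac\Gamma\lambda\,(2B+\epsilon+4\nu)+\frac{4LP\,\Gamma^2\nu^2}{\lambda^2}.
$$

**Theorem 2.** *Under Assumptions 1 and 2 alone, (5) holds with*

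$$
M=\frac\Gamma\lambda\Big(2B+\frac{4\sigma^2\sqrt m}{\epsilon}\Big).
$$

Both proofs are in Appendix A. The constant $M$ in Theorem 1 involves no width, and depth enters only through $\Gamma$. For small steps and long training, the only polynomial dependence on $d$ is the term $\sqrt{d\,\bar c_T}$. As the late-stage FOSC falls from order one to order $1/d$, the bound falls from $\sqrt d$ to $\log d$.

In the remaining statements of this section, $\Gamma,L,B,\sigma,P,\epsilon,\lambda$ are fixed and $O(\cdot)$ hides dependence on them.

**Corollary 1.** *Suppose Assumptions 1, 2 and 3 hold, $\|W^0\|_{2,1}\le\operatorname{poly}(d)$ and $\eta=\Theta(d^{-2})$. There is $T_0=O(d^2\log d)$ such that $\mathbb E\Lambda(\theta^T)=O(\log d)$ for every $T\ge T_0$, in each of the following cases:*

*(a) $c_t\le\operatorname{poly}(d)$ throughout, and $c_t\le1/d$ in the last $T_0$ iterations;*

*(b) the attack is random-iterate PGD with $K\ge d^2$.*

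*In particular, for the cross-entropy loss, with probability at least $0.99$ every example with loss at most $\log2-\gamma$ is certified at radius $\Omega(\gamma/\log d)$.*

Case (a) is a dynamic schedule of the kind proposed by Wang et al. The early attacks can be as weak as clean examples. Case (b) needs no hypothesis on how well the attack converges.

Fresh samples can be replaced by a training set whose size does not depend on the width or the training time.

**Proposition 1.** *Suppose Assumptions 1, 2 and 3 hold and $\|x^0\|_\infty\le P-\epsilon$ almost surely. Draw $n\ge Cd^8\log^3d$ independent examples, where $C$ depends only on the fixed constants. With probability at least $1-1/d$, Theorem 1 holds for all networks and all $T$ when the batches are sampled uniformly from these examples, with $M$ replaced by $M+2/\lambda$ and $R$ by $P\sqrt d$.*

### 4.3 Relation to Global Inner Maximization

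The certificate (2) is useful at radii that may be well below $\epsilon$. The same bound also makes the full radius computationally accessible.

**Corollary 2.** *Under Assumption 1, the inner maximization in (1) can be solved to additive error $\alpha$ with $(2d)^{\lceil(\epsilon\Lambda/\alpha)^2\rceil}$ convex quadratic programs and loss evaluations. For the network in Corollary 1 and fixed $\alpha$, this number is $d^{O(\log^2d)}$ with probability at least $0.99$.*

The corollaries are proved in Appendix B and Proposition 1 in Appendix C.

## 5. Lower Bounds

The following examples show that the polynomial terms in our bounds correspond to actual adversarial examples.

**Theorem 3.** *Let $\epsilon=1/2$ and $\lambda=1/(4+4e^{5/4})$. In each case below, there are a binary classification problem and a network with logistic loss satisfying Assumptions 1 and 2 with $\Gamma=3$, $B=0$ and $\sigma=P=2$. With the other parameters frozen, $W$ is a fixed point of full-population training for every step size. Every normal example and every training adversarial example is classified correctly with margin at least $5/4$.*

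*(a) Let $516\le m\le d$. The first layer has $m$ ReLU units. Sign-based PGD, started at the normal example with total step length at least $\epsilon$, attains FOSC zero. Every example can be misclassified by a perturbation of size $6/\sqrt m$.*

*(b) Let $30/d\le c\le1/2$. The first layer has one linear unit, so Assumption 3 holds. The attack returns the normal example, whose FOSC is $c$. Every example can be misclassified by a perturbation of size $2/\sqrt{cd}$.*

The proof is in Appendix D. Part (a) shows that Theorem 1 is false without Assumption 3. Smoothness of one layer changes the worst-case radius from order $m^{-1/2}$ to at least order $1/\log d$. Xie et al. (2020) found empirically that smooth activations help adversarial training.

Part (b) shows that the dependence on FOSC is optimal. With $c=1/2$, it also shows that clean training with the same weight decay can remain at radius $O(1/\sqrt d)$.

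## 6. Discussion and Conclusion

FOSC measures how much of the attack's shrinkage of the first layer is lost. This interpretation needs no concavity. Under Assumptions 1–3, it yields a global certificate that is independent of the width and, for bounded inputs and small late-stage FOSC, logarithmic in the dimension.

The result concerns scaling with dimension, and its constants are large at practical values of weight decay. Assumption 2 excludes dense directions whose amplitude per coordinate is well above $\epsilon$, which unwhitened images have. We do not treat convolutional first layers, batch normalization or first-layer momentum. The lower bounds are worst-case constructions and do not describe typical ReLU training.

We have shown that weak early attacks do no lasting harm to the certificate, but not that they help. It remains open whether the factor $\log d$ is necessary.

## A. Proof of Theorems 1 and 2

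The proof uses three lemmas. In all three we condition on the past, so the current parameters are fixed.

For $\kappa>0$, define

$$
\Phi(W)=\sum_{i=1}^d\big(\|W_i\|^2+\kappa^2\big)^{1/2},\qquad
\omega_i=\big(\|W_i\|^2+\kappa^2\big)^{-1/2}.
$$

The gradient $U=\nabla\Phi(W)$ has columns $U_i=\omega_iW_i$, of norm at most one.

Let $\mathbb E_{\rm att}$ denote expectation over the attack's randomness, with the example and its three parts fixed. Put

$$
\bar G=\mathbb E_{\rm att}G,\qquad
\gamma_i=\big(\epsilon\,|\mathbb E_{\rm att}\,g_i|-\mathbb E_{\rm att}[\delta_ig_i]\big)_+ .
$$

Assumption 1 gives $\|G\|\le\Gamma$ and $\|\bar G\|\le\Gamma$. Jensen's inequality gives $\sum_i\gamma_i\le\mathbb E_{\rm att}\,c(x)$. The central quantity is

$$
N=\mathbb E\Big[-\langle\bar G,U\xi\rangle-\frac\epsilon2\|U^\top\bar G\|_1\Big].
$$

**Lemma 1.** *Under Assumptions 1 and 2, the next iterate $W^+$ satisfies*

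$$
\mathbb E\,\Phi(W^+)\le(1-\eta\lambda)\Phi(W)+\eta\Big[\Gamma B+N+\mathbb E\sum_i\omega_i\gamma_i+\lambda d\kappa+\frac{\eta\Gamma^2R^2}{\kappa}\Big].
$$

*Proof.* Let $D$ be the batch average of $Gx^\top$. Then $W^+$ is the convex combination of $W-\eta D/(1-\eta\lambda)$ and $0$ with weights $1-\eta\lambda$ and $\eta\lambda$. The function $\Phi$ is convex and $1/\kappa$-smooth, and $\Phi(0)=d\kappa$. Since $1-\eta\lambda\ge1/2$,

$$
\Phi(W^+)\le(1-\eta\lambda)\Phi(W)-\eta\langle U,D\rangle+\frac{\eta^2}{\kappa}\|D\|_F^2+\eta\lambda d\kappa .
$$

By Jensen's inequality, $\mathbb E\|D\|_F^2\le\Gamma^2R^2$.

For one example, $\langle G,U_i\rangle=\omega_ig_i$. Hence

$$
\begin{aligned}
-\mathbb E_{\rm att}\langle U,Gx^\top\rangle
&=-\langle\bar G,Ux^0\rangle-\sum_i\omega_i\,\mathbb E_{\rm att}[\delta_ig_i]\\
&\le-\langle\bar G,Ux^0\rangle-\epsilon\|U^\top\bar G\|_1+\sum_i\omega_i\gamma_i .
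\end{aligned}
$$

Substitute $x^0=s+a+\xi$, and use $|\langle\bar G,Us\rangle|\le\Gamma B$ and $|\langle\bar G,Ua\rangle|\le\frac\epsilon2\|U^\top\bar G\|_1$. Taking expectations proves the lemma. ∎

**Lemma 2.** *Under Assumptions 1, 2 and 3,*

$$
N\le\frac{\Gamma\epsilon}{2}+2\Gamma\nu+\frac{2LP\,\Gamma^2\nu^2}{\lambda}+\frac\lambda2\|W\|_{2,1}.
$$

*Proof.* **Step 1: the attack cancels the large singular directions of $U$.** Let $\mu=2\sigma^2\log d/\epsilon^2$ and define

$$
H=(U^\top U+\mu I)^{-1}U^\top U,\qquad Q=\mu\,U(U^\top U+\mu I)^{-1}.
$$

Then $U=UH+Q$, and $H$ is symmetric. Because $t/(t^2+\mu)\le1/(2\sqrt\mu)$ for $t\ge0$, the matrix $(U^\top U+\mu I)^{-1}U^\top$ has operator norm at most $1/(2\sqrt\mu)$. Together with $\|U_i\|\le1$, this gives

$$
\sigma\|Q\|_{\rm op}\le\frac{\nu}{\sqrt2},\qquad
\sigma\|H_i\|\le\tau:=\frac{\epsilon}{2\sqrt{2\log d}}\le\frac\epsilon2 .
$$

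Since $|\langle\bar G,U_i\rangle|\le\Gamma$, we have pointwise

$$
-\langle\bar G,U\xi\rangle-\frac\epsilon2\|U^\top\bar G\|_1
\le\Gamma\sum_i\Big(|\langle H_i,\xi\rangle|-\frac\epsilon2\Big)_+-\langle\bar G,Q\xi\rangle. \tag{6}
$$

Each summand is even and convex in $\xi$. By (4), with $Z$ standard normal, its expectation is at most

$$
\mathbb E\big[\tau|Z|\,\mathbf 1\{\tau|Z|>\epsilon/2\}\big]\le\tau e^{-\epsilon^2/(8\tau^2)}=\tau/d.
$$

The first term on the right of (6) therefore has expectation at most $\Gamma\epsilon/2$.

**Step 2: the remainder is a Gaussian supremum.** Consider the symmetric compact set

$$
\mathcal G=\big\{\phi'(Wp+b)\odot V^\top q:\ \|p\|_\infty\le P,\ \|q\|\le1\big\}.
$$

If $\|x^0\|_\infty\le P-\epsilon$, then $G\in\mathcal G$ for every outcome of the attack, so $\bar G\in\operatorname{conv}\mathcal G$. The complementary event has probability at most $1/d$. By Cauchy–Schwarz and (4), its contribution to $-\mathbb E\langle\bar G,Q\xi\rangle$ is at most $\Gamma\sigma\|Q\|_F/\sqrt d\le\Gamma\nu$.

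The function $\xi\mapsto\sup_{G\in\mathcal G}\langle G,Q\xi\rangle$ is nonnegative, even and convex. Another application of (4) gives

$$
-\mathbb E\langle\bar G,Q\xi\rangle\le\Gamma\nu+\mathbb E\sup_{G\in\mathcal G}\langle G,\sigma Q\zeta\rangle. \tag{7}
$$

**Step 3: the supremum is bounded without reference to the width.** Let $\beta_j=\|V_j\|$, so that $\sum_j\beta_j^2\le\Gamma^2$. Fix $h>0$ and let $J=\{j:\beta_j>h\}$. Then $\sum_{j\in J}\beta_j\le\Gamma^2/h$.

For an index $(p,q)$, write $z=Wp+b$ and $v=V^\top q$, and note that $|v_j|\le\beta_j$. For a second index, marked with tildes,

$$
G-\tilde G=\phi'(z)\odot(v-\tilde v)+\big(\phi'(z)-\phi'(\tilde z)\big)\odot\tilde v .
$$

Use $|\phi'|\le1$ for the first term and Assumption 3 for the neurons outside $J$. The process $X_{p,q}=\langle G,\sigma Q\zeta\rangle$ then satisfies

$$
\mathbb E(X_{p,q}-X_{\tilde p,\tilde q})^2
\le\nu^2\Big[\|v-\tilde v\|^2+\sum_{j\in J}\beta_j^2\big(\phi'(z_j)-\phi'(\tilde z_j)\big)^2+h^2L^2\|W(p-\tilde p)\|^2\Big].
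$$

The right side is the increment variance of

$$
Y_{p,q}=\nu\Big[\langle\zeta^{(1)},V^\top q\rangle+\sum_{j\in J}\beta_j\phi'(z_j)\zeta_j^{(2)}+hL\langle\zeta^{(3)},Wp\rangle\Big],
$$

where the $\zeta^{(l)}$ are independent standard Gaussian vectors.

The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) states that if two centered Gaussian processes satisfy $\mathbb E(X_u-X_{u'})^2\le\mathbb E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\mathbb E\sup X\le\mathbb E\sup Y$. Bounding the three parts of $Y$ separately,

$$
\begin{aligned}
\mathbb E\sup X
&\le\nu\Big[\mathbb E\|V\zeta^{(1)}\|+\sum_{j\in J}\beta_j+hLP\,\mathbb E\|W^\top\zeta^{(3)}\|_1\Big]\\
&\le\nu\Big[\Gamma+\frac{\Gamma^2}{h}+hLP\|W\|_{2,1}\Big].
\end{aligned}
$$

Choose $h=\lambda/(2\nu LP)$ and combine this with (6) and (7). ∎

**Lemma 3.** *Under Assumptions 1 and 2, $N\le2\Gamma\sigma^2\sqrt m/\epsilon$.*

*Proof.* Let $\epsilon'=\epsilon/2$ and $\mathcal Z=U[-\epsilon',\epsilon']^d$. For every $z\in\mathcal Z$, we have $|\langle\bar G,z\rangle|\le\epsilon'\|U^\top\bar G\|_1$. Hence

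$$
N\le\Gamma\,\mathbb E\operatorname{dist}(U\xi,\mathcal Z).
$$

This distance is even and convex in $\xi$. By (4), it suffices to bound it for $\xi\sim N(0,\sigma^2I)$.

Let $u(\xi)\in\mathbb R^m$ maximize the strongly concave function

$$
u\mapsto\langle u,U\xi\rangle-\tfrac12\|u\|^2-\sigma^2\sum_i\log\cosh t_i,
\qquad t_i=\frac{\epsilon'}{\sigma^2}\langle U_i,u\rangle .
$$

Its optimality condition is

$$
u+\epsilon'\sum_iU_i\tanh t_i=U\xi. \tag{8}
$$

Thus $\operatorname{dist}(U\xi,\mathcal Z)\le\|u\|$. Taking the inner product of (8) with $u$ and using $t\tanh t\ge\tanh^2t$ gives

$$
\langle u,U\xi\rangle\ge\|u\|^2+\sigma^2\sum_i\tanh^2t_i. \tag{9}
$$

By the implicit function theorem, $u$ is smooth with bounded Jacobian $AU$, where

$$
A=\Big(I+\frac{\epsilon'^2}{\sigma^2}U\Delta U^\top\Big)^{-1}\preceq I,\qquad
\Delta=\operatorname{diag}(1-\tanh^2t_i).
$$

Moreover, $\operatorname{tr}(AU\Delta U^\top)=(\sigma^2/\epsilon'^2)\operatorname{tr}(I-A)\le\sigma^2m/\epsilon'^2$. Gaussian integration by parts yields

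$$
\begin{aligned}
\mathbb E\langle u,U\xi\rangle
&=\sigma^2\,\mathbb E\Big[\operatorname{tr}(AU\Delta U^\top)+\sum_i\tanh^2(t_i)\,U_i^\top AU_i\Big]\\
&\le\frac{\sigma^4m}{\epsilon'^2}+\sigma^2\,\mathbb E\sum_i\tanh^2t_i .
\end{aligned}
$$

Comparing with (9), we obtain $\mathbb E\|u\|^2\le\sigma^4m/\epsilon'^2$, which proves the lemma. ∎

**Proof of Theorems 1 and 2.** Insert Lemma 2, or respectively Lemma 3, into Lemma 1. Use $\|W\|_{2,1}\le\Phi(W)$ and $\omega_i\le1/\kappa$, and take full expectations. With the corresponding value of $M$,

$$
\mathbb E\,\Phi(W^{t+1})\le\rho\,\mathbb E\,\Phi(W^t)+\eta\Big[\frac{\lambda M}{2}+\lambda d\kappa+\frac{c_t+\eta\Gamma^2R^2}{\kappa}\Big]. \tag{10}
$$

Now $\eta=2(1-\rho)/\lambda$ and $\Phi(W^0)\le\|W^0\|_{2,1}+d\kappa$. Iterating (10) gives

$$
\mathbb E\|W^T\|_{2,1}\le\rho^T\|W^0\|_{2,1}+M+2d\kappa+\frac{2(\bar c_T+\eta\Gamma^2R^2)}{\lambda\kappa}.
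$$

The algorithm does not depend on $\kappa$, and $\bar c_T$ is deterministic. Choosing $\kappa^2=(\bar c_T+\eta\Gamma^2R^2)/(\lambda d)$ proves (5). ∎

## B. Proof of Corollaries 1 and 2

**Proof of Corollary 1.** We have $M=O(\log d)$ and $d\eta\Gamma^2R^2=O(1)$. Choose $T_0=C\log d/(\eta\lambda)$ with $C$ large enough that $\rho^{T_0}\|W^0\|_{2,1}\le1$.

In case (a), we can also ensure $\rho^{T_0}\max_tc_t\le1/d$. Then $\bar c_T\le2/d$, and (5) gives the claim.

In case (b), fix $i$ with $W_i\ne0$ and $z\in[-\epsilon,\epsilon]$. Clipping is nonexpansive, so

$$
2\alpha_i\,g_i^k(z-\delta_i^k)\le(\delta_i^k-z)^2-(\delta_i^{k+1}-z)^2+\alpha_i^2(g_i^k)^2 .
$$

Sum over $k$ and use $|g_i^k|\le\Gamma\|W_i\|$ to obtain

$$
\frac1K\sum_{k=1}^Kg_i^k(z-\delta_i^k)\le\frac{2\epsilon\Gamma\|W_i\|}{\sqrt K}.
$$

Taking $z=\epsilon\operatorname{sign}(\mathbb E_{\rm att}\,g_i)$ and averaging over the start shows that $\gamma_i\le2\epsilon\Gamma\|W_i\|/\sqrt K$. This also holds when $W_i=0$, since then $g_i=0$. Therefore

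$$
\sum_i\omega_i\gamma_i\le\frac{2\epsilon\Gamma d}{\sqrt K}\le2\epsilon\Gamma.
$$

Using this bound in Lemma 1 gives (10) with $c_t$ replaced by zero and $M$ by $M+4\epsilon\Gamma/\lambda$. The claim follows as before.

The final assertion follows from Markov's inequality and (2). ∎

**Proof of Corollary 2.** We use Maurey's sampling argument. Assume $W\ne0$, and let $\delta^*$ be an optimal perturbation. The vector $W\delta^*$ lies in the convex hull of the at most $2d$ points $\pm\epsilon\|W\|_{2,1}W_i/\|W_i\|$ with $W_i\ne0$.

Draw $k$ of these points independently with mean $W\delta^*$. Their average has mean squared error at most $\epsilon^2\|W\|_{2,1}^2/k$. So one of the at most $(2d)^k$ possible averages is within $\epsilon\|W\|_{2,1}/\sqrt k$ of $W\delta^*$.

For each average $z$, minimize $\|W\delta-z\|^2$ over $\|\delta\|_\infty\le\epsilon$ and evaluate the loss at $x^0+\delta$. Projection onto the convex set $W[-\epsilon,\epsilon]^d$ does not increase the distance to $W\delta^*$. The best candidate therefore has loss within $\epsilon\Lambda/\sqrt k$ of the maximum. Take $k=\lceil(\epsilon\Lambda/\alpha)^2\rceil$. The last assertion follows from Markov's inequality. ∎

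## C. Proof of Proposition 1

Lemma 1 does not use (4), so it applies to the empirical distribution with $R=P\sqrt d$. It suffices to prove Lemma 2 for this distribution, for all parameters simultaneously, with an extra additive term $1$.

For given $(U,W,V,b)$, define

$$
F(\xi)=\sup_{v\in\operatorname{conv}(U^\top\mathcal G)}\Big[\langle v,\xi\rangle-\frac\epsilon2\|v\|_1\Big].
$$

The empirical value of $N$ is at most the sample mean of $F$. Inequality (6) holds for every element of $\operatorname{conv}\mathcal G$, so the proof of Lemma 2 bounds the population mean of $F$ by the right side of that lemma.

Since $\|\xi\|_\infty\le P+B$, we have $0\le F\le\Gamma(P+B)d$. If $\frac\lambda2\|W\|_{2,1}$ exceeds this number, there is nothing to prove. We may thus assume $\|W\|_{2,1}=O(d)$. We next cover the resulting class of functions $F$.

**Reduction to few neurons.** Let $u^j,w^j\in\mathbb R^d$ be the rows of $U$ and $W$. Then $U^\top\mathcal G=\{A(p)q:\|p\|_\infty\le P,\ \|q\|\le1\}$, where

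$$
A(p)=\sum_j\phi'\big(\langle w^j,p\rangle+b_j\big)\,u^jV_j^\top,
\qquad \sum_j\|u^j\|\,\|V_j\|\le\Gamma\sqrt d .
$$

So $A/(\Gamma\sqrt d)$ is a convex combination of atoms $p\mapsto\varphi(\langle w,p\rangle)\,uv^\top$. In each atom, $\|u\|,\|v\|\le1$, $\|w\|_1=O(d)$, and $\varphi$ is $L$-Lipschitz with $|\varphi|\le1$.

The objective defining $F$ is $O(\sqrt d)$-Lipschitz in $v$. A uniform Frobenius error $\alpha$ in the convex combination therefore changes $F$ by $O(d\alpha)$. Take $\alpha$ to be a sufficiently small constant multiple of $1/d$.

Sample $k$ atoms from the combination. For fixed $p$, the error of their average has mean at most $k^{-1/2}$. By McDiarmid's inequality, it exceeds $k^{-1/2}+t$ with probability at most $e^{-kt^2/2}$. Each atom is $O(d)$-Lipschitz in $p$ for the $\ell_\infty$ norm. A union bound over a grid with $e^{O(d\log d)}$ points shows that some average of $k=O(d^3\log d)$ atoms has uniform error at most $\alpha$.

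**Discretization.** The image of the unit ball under this average depends on the $k$ vectors $v$ only through their inner products. We may therefore take them in $\mathbb R^k$. Discretizing $(u,v,w)$ in one atom requires $e^{O(k\log d)}$ choices. The function $\varphi$ is needed on an interval of length $O(d)$ to accuracy of order $1/d$, which requires $e^{O(d^2)}$ choices.

The class of functions $F$ thus has a uniform $1/3$-net whose logarithmic size is $O(k^2\log d)=O(d^6\log^3d)$. Its members have range $O(d)$. By Hoeffding's inequality and a union bound, $n\ge Cd^8\log^3d$ ensures that, with probability at least $1-1/d$, all their sample means are within $1/3$ of their population means. The deviation is then at most $1$ for every $F$. ∎

## D. Proof of Theorem 3

Both examples use the same top layer. For $\tau>4$ and $0<\beta\le1$, define

$$
\psi(v_1,v_2)=\min\big\{(v_1)_++\beta v_2,\ \max\{-v_2,\ v_2-\tau+3\}\big\}\quad\text{for }v_2\ge0,
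$$

and set $\psi(v_1,-v_2)=-\psi(v_1,v_2)$. This function vanishes at $v_2=0$ and is $\sqrt2$-Lipschitz. The label $y$ is uniform on $\{\pm1\}$, the loss is $\log(1+e^{-y\psi})$, and $b=0$. Two properties follow from the definition.

1. If $v_1>0$ and $v_1+\beta\tau<3$, then $y\psi=v_1+\beta yv_2$ near $(v_1,y\tau)$. When this margin equals $5/4$, the gradient of the loss in $(v_1,v_2)$ is $-4\lambda(1,\beta y)$.
2. At $v_2=y(\tau-4)$, we have $y\psi<0$ for every $v_1$.

**Part (a).** Let $k=\lfloor(m-2)/2\rfloor>256$. We use $2k$ input coordinates and $2k+2$ neurons, and set all unused inputs and weights to zero. Let $\chi$ be uniform on $\{\pm1\}^k$ and independent of $y$, and put

$$
x^0=(\chi,-\chi)+\tfrac y4\mathbf 1 .
$$

Take $a=\frac y4\mathbf 1$ and $\xi=(\chi,-\chi)$. If $\chi_j=\operatorname{sign}(\zeta_j-\zeta_{k+j})$, then $\xi=\sqrt\pi\,\mathbb E[\zeta\mid\chi]$. Jensen's inequality gives (4) with $\sigma=\sqrt\pi$, and hence with $\sigma=2$.

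The rows of $W$ are $\pm(e_j-e_{k+j})/\sqrt k$ for $j\le k$, together with $\pm\mathbf 1/(2\sqrt k)$. From their ReLU outputs, the second layer forms

$$
v_1=\frac1k\sum_{j\le k}|x_j-x_{k+j}|,\qquad v_2=\frac{\langle\mathbf 1,x\rangle}{2\sqrt k}.
$$

This layer has Frobenius norm $2$. Absorbing the Lipschitz constant of $\psi$ gives $2\sqrt2\le\Gamma$. Set $\tau=\sqrt k/4$ and $\beta=1/\sqrt k$.

Consider $x=u(\chi,-\chi)+\frac y4\mathbf 1$ with $1/2\le u\le1$. There $v_1=2u$ and $v_2=y\tau$, so the margin is $2u+1/4<3$. The input gradient is a positive multiple of

$$
-(\chi,-\chi)-\tfrac y2\mathbf 1,
$$

whose sign is $-(\chi,-\chi)$. PGD therefore decreases $u$ from $1$ to $1/2$ and stays there. At that point, $\delta=\epsilon\operatorname{sign}(g)$, FOSC is zero and the margin is $5/4$.

We now compute the weight gradient at this point.

- For the row $\pm(e_j-e_{k+j})/\sqrt k$, the entry of $G$ is $-4\lambda/\sqrt k$ when $\chi_j=\pm1$, and zero otherwise. Also $\mathbb E[x;\ \chi_j=\pm1]=\pm\frac14(e_j-e_{k+j})$.
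- For the row $\pm\mathbf 1/(2\sqrt k)$, the entry of $G$ is $-4\lambda/\sqrt k$ when $y=\pm1$, and zero otherwise. Also $\mathbb E[x;\ y=\pm1]=\pm\frac18\mathbf 1$.

Thus $\mathbb E[Gx^\top]=-\lambda W$, and $W$ is a fixed point.

The perturbation $-4y\mathbf 1/\sqrt k$ moves $v_2$ to $y(\tau-4)$, where the example is misclassified. Its size is $4/\sqrt k\le6/\sqrt m$.

**Part (b).** Let $x^0=\frac y4\mathbf 1\in\mathbb R^d$, so that $s=\xi=0$. Take

$$
W=w\mathbf 1^\top,\qquad w=\sqrt{\frac{c}{2\lambda d}},\qquad \beta=w,\qquad \tau=\frac{wd}{4}.
$$

Let $v_2=Wx$, and let $v_1$ be the constant $\frac54-\frac{c}{8\lambda}$. Since $0.055<\lambda<0.056$, the range of $c$ ensures $v_1>0$, $\beta\le1$ and $\tau>4$.

At $x^0$, we have $v_2=y\tau$ and the margin is $v_1+\beta\tau=5/4$. Hence $G=-4\lambda wy$, which gives

$$
G(x^0)^\top=-\lambda W,\qquad c(x^0)=\epsilon\|W^\top G\|_1=2\lambda w^2d=c .
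$$

So $W$ is a fixed point and the attack has FOSC $c$.

The perturbation $-4y\mathbf 1/(wd)$ moves $v_2$ to $y(\tau-4)$, where the example is misclassified. Its size is $4\sqrt{2\lambda/(cd)}\le2/\sqrt{cd}$. ∎
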